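# Instance-Optimal Image Compression Through Robust Transform Coding

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The transform coding algorithm of DeVore, Jawerth, and Lucier attains the optimal rate of convergence on Besov classes. We show that it is near optimal for every individual function, provided the transform is built from local approximations that ignore outliers, such as medians. For $0<p<\infty$, its $L^p$ error with $\mathcal N$ nonzero coefficients is at most a constant times the least error attainable with any $\lfloor\mathcal N/\kappa\rfloor$ dyadic dilates and translates of the scaling function, where $\kappa$ is independent of $p$. The scaling function is assumed to be bounded and compactly supported, with translates that sum to one and are linearly independent on the domain. We also construct one nonlinear transform, the same for all $0<p<\infty$, whose $\ell^p$ coefficient tails determine the best $n$-term errors, up to constant factors in the error and in $n$. A quantizer with feedback is near optimal for $1\le p\le\infty$ with constants independent of $p$; when $p=\infty$, the function must be a uniform limit of finite expansions. No linear transform makes thresholding near optimal in this sense for any finite $p$.**

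*Index Terms*—**Image compression, $n$-term approximation, Lebesgue inequality, medians, quantization.**

## I. Introduction

A transform coder expands an image $f$ in a series $\sum c_\nu\phi_\nu$ and replaces the coefficients by quantized values $\tilde c_\nu$, most of which are zero. In pyramid and wavelet methods, the $\phi_\nu$ are dyadic dilates and translates of a fixed function $\phi$. DeVore, Jawerth, and Lucier [7, Theorems 1 and 6], building on [8], bounded the error of the compressed image $\tilde f=\sum\tilde c_\nu\phi_\nu$ in terms of the number $\mathcal N$ of its nonzero coefficients. Under suitable conditions on $\phi$ and the transform, their result in dimension $d=2$ is

$$\|f-\tilde f\|_p\le C\mathcal N^{-\alpha/d}\|f\|_{B^\alpha_q(L^q)},\qquad \frac1q=\frac\alpha d+\frac1p,\quad 0<p<\infty. \tag{1.1}$$

This rate is optimal for the Besov class. It leaves open whether a particular image has a far better approximation of about the same size. The benchmark for that question is

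$$\sigma_n(f)_p:=\inf\Big\{\Big\|f-\sum_{\nu\in\Gamma}a_\nu\phi_\nu\Big\|_p:\ \#\Gamma\le n,\ a_\nu\in\mathbb R\Big\},$$

in which both the indices and the coefficients are free. The system $\{\phi_\nu\}$ is redundant, so a good approximation need not resemble any partial sum of a given expansion. We consider three questions.

1) Does the coder compete with $\sigma_n(f)_p$ for every $f$?
2) Can $\sigma_n(f)_p$ be read off from one list of coefficients, computed before the metric is chosen?
3) Can the constants be kept bounded as $p\to\infty$?

Our answer to the first is the Lebesgue inequality

$$\|f-\tilde f\|_p\le C\max(p,1)\,\sigma_{\lfloor\mathcal N/\kappa\rfloor}(f)_p,\qquad f\in L^p,\quad 0<p<\infty. \tag{1.2}$$

Here $\kappa$ is independent of $p$, and $C$ depends on $p$ only when $p<1$. It holds for the scaling functions of Section II-A and for all transforms that we call *robust*. These include the median and clipped average transforms of [7], but not the linear Haar transform. For robust transforms, (1.2) implies (1.1) whenever any algorithm using the $\phi_\nu$ attains that rate for all numbers of terms.

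For the second question, we construct a robust transform, independent of $p$, with the following property. If $\gamma_1\ge\gamma_2\ge\cdots$ are the numbers $\|c_\nu\phi_\nu\|_p$ in decreasing order, then

$$\sum_{i>\kappa n}\gamma_i^p\le C_p\,\sigma_n(f)_p^p,\qquad \sigma_{2n}(f)_p^p\le C_p\sum_{i>n}\gamma_i^p,\qquad 0<p<\infty. \tag{1.3}$$

This is a substitute for Parseval's formula in all of these spaces at once. For the third question, we give a quantizer with feedback that removes the factor $p$ from (1.2). It also applies in $L^\infty$ when $\sigma_n(f)_\infty\to0$.

The closest earlier result to (1.2) is Temlyakov's theorem [19]. It says that thresholding in the Haar basis, or in a basis $L^p$-equivalent to it, is near best among $n$-term sums *from that basis*, for $1<p<\infty$ and with $\kappa=1$. The extension in [4] to $p\le1$ replaces $L^p$ by the Hardy space. For finite signals, Guha and Harb [11] treat $1\le p\le\infty$ at the cost of a factor logarithmic in the signal length. Our benchmark is stronger, up to a constant factor in $n$. Indeed, a compactly supported wavelet is a combination of boundedly many $\phi_\nu$, while a single $\phi_\nu$ can have arbitrarily many wavelet coefficients.

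For redundant multilevel systems, the algorithms of [8], [14] and the push-the-error algorithms for $L^\infty$ in [6], [9] attain the *rates* of best approximation. Binev and DeVore [2] obtain near-best approximations of individual functions when the index set must be a tree. For discrete piecewise constant data there are also dynamic programming methods for a prescribed metric [13]. As for (1.3), Laugesen [15] showed that for fixed $p\le1$ every $L^p$ function has an expansion with $\ell^p$ coefficients, for much more general $\phi$. This corresponds to $n=0$.

Several of our tools are borrowed. Maximal functions of quantiles are used by Strömberg [17]. The comparison of a thresholded series with a partial sum at a level depending on the point is in the spirit of Tao [18]. The stopping rule behind (1.3) is modeled on Lerner's decomposition [16] and the approximants of Hytönen and Rosén [12]. The analysis of the feedback quantizer cuts a tree into chains, as in [5].

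Section II defines robust transforms and states (1.2) precisely. Section III treats the second and third questions. Section IV shows that the transform must be nonlinear and that the factor $p$ in (1.2) is of the correct order. The proofs are in the Appendix. As in the theorems of [7], we count coefficients rather than bits.

## II. Robust Decompositions and Compression

### A. Multiresolution Decompositions

Let $\Omega$ be $I:=[0,1)^d$ or $\mathbb R^d$, $d\ge1$. Functions are real valued and measurable, and pointwise relations hold almost everywhere. Distances are measured in the maximum norm.

Let $\phi$ be bounded and compactly supported, and suppose that it is a finite linear combination of the functions $\phi(2\cdot-j)$, $j\in\mathbb Z^d$. For $k\ge0$, let $\Lambda_k$ be the set of $\nu=(j,k)$ for which $\phi_\nu:=\phi(2^k\cdot-j)$ does not vanish identically on $\Omega$. Throughout the paper we assume that

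$$\sum_{j\in\mathbb Z^d}\phi(\cdot-j)=1,\qquad \{\phi_\nu\}_{\nu\in\Lambda_0}\text{ is linearly independent on }\Omega,$$

where infinite combinations are allowed if $\Omega=\mathbb R^d$. Tensor product B-splines, including $\chi_I$, qualify on both domains. Tensor products of Daubechies scaling functions qualify on $\mathbb R^d$.

Let $V_k$ consist of all sums $\sum_{\nu\in\Lambda_k}a_\nu\phi_\nu$, and put $V_{-1}:=\{0\}$. Then $V_{k-1}\subset V_k$. Let $\mathcal D_k$ be the set of half-open dyadic cubes in $\Omega$ of side $2^{-k}$, which we say have *level* $k$. All cubes denoted by $P,Q,R$ belong to $\mathcal D:=\bigcup_{k\ge0}\mathcal D_k$. We write $\hat Q$ for the parent of $Q$, and $Q_k(x)$ for the cube of level $k$ containing $x$. For $Q\in\mathcal D_k$, the space $V(Q):=V_k|_Q$ is a rescaled copy of a fixed finite-dimensional space. Hence there is a $K\ge1$ with

$$\|v\|_{L^\infty(Q)}\le\frac K{|Q|}\int_Q|v|,\qquad v\in V(Q). \tag{2.1}$$

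There are functionals $\ell_\nu(u)=\int_\Omega u\tilde\phi_\nu$ such that $\ell_\nu(\phi_{\nu'})=\delta_{\nu\nu'}$ for $\nu,\nu'\in\Lambda_k$, the norms $\|\tilde\phi_\nu\|_1$ are uniformly bounded, and $\phi_\nu,\tilde\phi_\nu$ vanish on $\Omega$ outside

$$S_\nu:=\Omega\cap2^{-k}\big(j+[-r/2,r/2)^d\big)$$

for a fixed even integer $r$. On $I$, use the dual basis of $V(Q)$ for a cube $Q\in\mathcal D_k$ on which $\phi_\nu$ is not identically zero. On $\mathbb R^d$, rescale and translate one compactly supported dual function (cf. [1]). Such a function exists because the sequences $(\int\psi\,\phi(\cdot-j))_j$, with $\psi$ bounded and compactly supported, form a space of finitely supported sequences with trivial annihilator. This space therefore contains every finitely supported sequence.

Given local approximations $w_Q\in V(Q)$ to $f$, define

$$W_k:=\sum_{Q\in\mathcal D_k}w_Q\chi_Q,\qquad U_k:=\sum_{\nu\in\Lambda_k}\ell_\nu(W_k)\phi_\nu,\qquad U_{-1}:=0.$$

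The coefficients of the transform are determined by

$$U_k-U_{k-1}=\sum_{\nu\in\Lambda_k}c_\nu\phi_\nu. \tag{2.2}$$

This construction follows [7, Section III]. For $\phi=\chi_I$, the coefficient of $\chi_Q$ is $w_Q-w_{\hat Q}$. Here and later, $w_{\hat Q}:=0$ if $Q$ has level zero.

### B. Robust Local Approximations

Fix $0<\lambda<1$ and $L\ge1$. The family $\{w_Q\}$, and the transform (2.2), are *robust* with constants $(\lambda,L)$ if, for all $Q$, all $v\in V(Q)$, and all $s\ge0$,

$$|\{x\in Q:|f(x)-v(x)|>s\}|\le\lambda|Q|\quad\Longrightarrow\quad\|w_Q-v\|_{L^\infty(Q)}\le Ls. \tag{2.3}$$

*Example 1: Medians and clipped averages.* Let $\phi=\chi_I$. Any value between a first and a third quartile of $f$ on $Q$ satisfies (2.3) with $\lambda=1/5$ and $L=1$. Thus the transforms of [7, Section III-E, Examples 2–4], written in terms of characteristic functions, are robust.

*Example 2: Best $L^1$ approximations.* For general $\phi$, let $u_Q$ minimize $\int_Q(|f-u|-|f|)$ over $u\in V(Q)$. The integrand is bounded, so $f$ need not be integrable; compare Brown and Lucier [3]. Suppose that $F:=\{x\in Q:|f-v|>s\}$ has measure at most $|Q|/(4K)$. The function $|f-u|-|f-v|$ is at least $|u-v|-2s$ off $F$ and at least $-|u-v|$ on $F$. By (2.1),

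$$\frac1{|Q|}\int_Q\big(|f-u|-|f-v|\big)\ge\frac{\|u-v\|_{L^\infty(Q)}}{2K}-2s.$$

With $v=0$ and $s$ large, this shows that a minimizer exists. With $u=u_Q$, it gives (2.3) with constants $(1/(4K),4K)$. Thus every $\phi$ under consideration has a robust transform that does not involve $p$.

The constants $\kappa,C_0,C_1$ below depend only on the data of Section II-A and on $\lambda,L$. Constants $C$ may also depend on $\min(p,1)$. Any further dependence is shown by a subscript.

### C. Compression

The following is the quantizer of [7].

*Algorithm 1 (Transform Coding):* Given $p$ and $\epsilon>0$, take any numbers $\tilde c_\nu$ with $\|(c_\nu-\tilde c_\nu)\phi_\nu\|_p\le\epsilon$, subject to $\tilde c_\nu=0$ whenever $\|c_\nu\phi_\nu\|_p<\epsilon$. The output is $\tilde f:=\sum\tilde c_\nu\phi_\nu$, and $\mathcal N$ is the number of nonzero $\tilde c_\nu$.

**Theorem 1 (Instance Optimality):** For a robust transform there are an even integer $\kappa$ and a constant $C$ such that the following hold for $0<p<\infty$, all $f\in L^p(\Omega)$, and every output of Algorithm 1.

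1) For all $n\ge0$,
$$\mathcal N\le\frac\kappa2\,n+\Big(\frac{C\sigma_n(f)_p}\epsilon\Big)^p. \tag{2.4}$$

2) For all $n\ge0$,
$$\|f-\tilde f\|_p\le C\max(p,1)\big(\sigma_n(f)_p+\epsilon n^{1/p}\big), \tag{2.5}$$
and
$$\|f-\tilde f\|_p\le C\max(p,1)\,\sigma_{\lfloor\mathcal N/\kappa\rfloor}(f)_p. \tag{2.6}$$

To recover the estimates of [7], suppose that $\sigma_n(f)_p\le B(n+1)^{-\alpha/d}$ for all $n$. Take $\epsilon=N^{-1/q}$, with $q$ as in (1.1), and $n=\lfloor NB^q\rfloor$. Theorem 1 gives

$$\mathcal N\le C_pNB^q,\qquad\|f-\tilde f\|_p\le C_pN^{-\alpha/d}B^{q/p},\qquad\|f-\tilde f\|_p\le C_{p,\alpha}\,\mathcal N^{-\alpha/d}B.$$

These are the three bounds of [7, Theorem 1], with $B$ in place of the Besov norm. Theorem 1 also transfers rates that are not powers. In particular, a combination of $n$ of the $\phi_\nu$ has at most $\kappa n/2$ nonzero transform coefficients, whatever levels its terms occupy.

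*Example (Progressive Transmission):* By (2.4), the norms $\|c_\nu\phi_\nu\|_p$ have a decreasing rearrangement $\gamma_1\ge\gamma_2\ge\cdots$ tending to zero. Let $G_mf$ be the sum of the $m$ largest terms, with ties broken arbitrarily. If $\gamma_m>0$, this is an output of Algorithm 1 for $\epsilon=\gamma_m$. If $\gamma_m=0$, it equals $f$ by Lemma 1 of the Appendix. Hence

$$\|f-G_mf\|_p\le C_p\,\sigma_{\lfloor m/\kappa\rfloor}(f)_p,\qquad m\ge0. \tag{2.7}$$

## III. Equivalent Norms and Uniform Bounds

### A. One Transform Determines the Error in Every $L^p$

Robustness alone does not give (1.3). Let $r_i$ be the Rademacher functions on $[0,1)$. Choose $f$ with values $\pm1$ whose means on the intervals of level $m$ are given by $2^{-m-1}\sum_{i=1}^m2^ir_i$. Its medians at level $k$ are given by $r_k$ for $1\le k\le m$. The median transform therefore has $\sum\gamma_i^p\ge2^{p-1}(m-1)$, although $\|f\|_p=1$.

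We prevent such oscillation by changing the local approximation only when the change is large compared with the local error. Let $u_Q$ be as in Example 2, and put $\lambda:=1/(8K)$ and $L_0:=4K$. Then $\{u_Q\}$ is robust with constants $(2\lambda,L_0)$. Let

$$e_Q:=\min\big\{s\ge0:|\{x\in Q:|f-u_Q|>s\}|\le\lambda|Q|\big\}.$$

Working from coarse levels to fine, define

$$w_Q:=\begin{cases}u_Q,&\text{if }\|u_Q-w_{\hat Q}\|_{L^\infty(Q)}>4L_0e_Q,\\ w_{\hat Q}|_Q,&\text{otherwise.}\end{cases} \tag{3.1}$$

We call the resulting transform (2.2) the *stopped transform*. It is robust with constants $\lambda$ and $L:=L_0+4L_0(L_0+1)$. Indeed, the hypothesis of (2.3) gives $\|u_Q-v\|_{L^\infty(Q)}\le L_0s$, and hence $e_Q\le(L_0+1)s$, while $\|w_Q-u_Q\|_{L^\infty(Q)}\le4L_0e_Q$ always holds.

**Theorem 2 (Coefficient Tails):** For the stopped transform there is an integer $\kappa$ with the following property. Let $0<p<\infty$ and $f\in L^p(\Omega)$, and put $\tau_n:=(\sum_{i>n}\gamma_i^p)^{1/p}$. Then, for all $n\ge0$,

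$$\tau_{\kappa n}\le C_p\,\sigma_n(f)_p \tag{3.2}$$

and

$$\sigma_{2n}(f)_p\le\|f-G_{2n}f\|_p\le C_p\,\tau_n. \tag{3.3}$$

Moreover, with constants that may depend on $p$ but not on $f$,

$$\|f\|_p\approx\Big(\sum_\nu\|c_\nu\phi_\nu\|_p^p\Big)^{1/p}\approx\Big\|\sum_\nu|c_\nu\phi_\nu|\Big\|_p. \tag{3.4}$$

The analysis in [7] rests on the equivalence of the Besov norm with $(\sum\|c_\nu\phi_\nu\|_p^q)^{1/q}$ for $q<p$. Formula (3.4) supplies the endpoint $\alpha=0$, $q=p$.

### B. Quantization with Feedback

The factor $p$ in Theorem 1 arises because quantization errors accumulate over the levels. The next algorithm corrects the accumulated error at selected places. Put

$$\theta_k:=\epsilon2^{kd/p}\quad(k\ge0),\qquad\theta_{-1}:=0.$$

For $Q\in\mathcal D_k$ and an integer $a\ge0$, let $Q^a$ be the part in $\Omega$ of the concentric half-open cube of side $(2a+1)2^{-k}$. Write $Q^*:=Q^{3r}$.

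*Algorithm 2 (Transform Coding with Feedback):* Let $1\le p\le\infty$, $\epsilon>0$, and $A>0$.

1) Let $\mathcal T$ consist of the cubes $Q\in\mathcal D_k$, $k\ge0$, with $\|f-U_{k-1}\|_{L^p(Q)}>\epsilon$, together with their ancestors.

2) Join $Q,R\in\mathcal T\cap\mathcal D_k$ if $Q^*\cap R^*\ne\emptyset$. Call each connected component a *cluster*, and call the union of the sets $Q^*$ over a cluster a *region* of level $k$.

3) Start with $v_{-1}:=0$. At level $k$, *refresh* each region $X$ with $\|U_k-v_{k-1}\|_{L^\infty(X)}>A\theta_k$. That is, for each $\nu\in\Lambda_k$ with $S_\nu\subset X$, let $\tilde c_\nu$ be an integer multiple of $\theta_k$ nearest to $\ell_\nu(U_k-v_{k-1})$. Set all other $\tilde c_\nu$ of level $k$ to zero, and put $v_k:=v_{k-1}+\sum_{\nu\in\Lambda_k}\tilde c_\nu\phi_\nu$.

The output is $\tilde f:=\sum\tilde c_\nu\phi_\nu$.

**Theorem 3 (Uniform Error Bounds):** For a robust transform there are $A$, $C$, and an even integer $\kappa$, all independent of $p\in[1,\infty]$, with the following properties. Let $f\in L^p(\Omega)$, and if $p=\infty$ assume that $\sigma_n(f)_\infty\to0$. Then Algorithm 2 produces a finite number $\mathcal N$ of nonzero coefficients, and

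$$\|f-\tilde f\|_p\le C\,\sigma_{\lfloor\mathcal N/\kappa\rfloor}(f)_p. \tag{3.5}$$

If $p<\infty$, then (2.4) holds, and (2.5) holds without the factor $\max(p,1)$. If $p=\infty$, then $\|f-\tilde f\|_\infty\le C\epsilon$, and $\mathcal N\le\kappa n/2$ whenever $C\sigma_n(f)_\infty<\epsilon$.

## IV. Limits of Transform Coding

### A. The Transform Must be Nonlinear

It is shown in [7] that the linear Haar transform fails to give (1.1) for $p=1$. The stronger inequality (2.7) fails for every linear transform, even for $p=2$.

**Theorem 4:** Let $0<p<\infty$. Let $c_\nu$ be linear functionals on $L^p(\Omega)$ such that $(\|c_\nu(f)\phi_\nu\|_p)_\nu$ is a null sequence for every $f$. Then there are no constants $C_p,\kappa$ for which (2.7) holds for all $f$ and $m$.

### B. The Factor $p$ is Necessary for Algorithm 1

**Theorem 5:** Let $\Omega=I$, $\phi=\chi_I$, $1\le p\le\infty$, and let $\kappa$ be a positive integer. Suppose that each dyadic step function $f$ has an expansion $\sum c_Q\chi_Q$ for which every output of Algorithm 1, for every $\epsilon$, is a finite sum satisfying $\|f-\tilde f\|_p\le C_*\sigma_{\lfloor\mathcal N/\kappa\rfloor}(f)_p$. Then $p<\infty$ and

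$$C_*\ge\frac1{32\kappa}\Big\lfloor\frac p{16d\kappa}\Big\rfloor.$$

The expansion here may depend on $p$. The proof uses the freedom of quantization in Algorithm 1, and we make no corresponding claim for the sums $G_mf$ alone.

## Appendix

## Proofs of Theorems

Write $\nu\sim Q$ if $\nu$ and $Q$ have the same level and $Q\subset S_\nu$. In that case $S_\nu\subset Q^r$. Each $\nu$ is related to at least one and at most $r^d$ cubes, and each cube to at most $r^d$ indices. At a fixed level, no point lies in more than $D:=(6r+1)^d$ of the sets $Q^*$. Also,

$$\sum_{\nu\in\Lambda_k}|\phi_\nu|\le C_\phi,\qquad C^{-1}2^{-kd/p}\le\|\phi_\nu\|_p\le C2^{-kd/p}\quad(\nu\in\Lambda_k).$$

The lower bound holds because, on some cube of level $k$, $\phi_\nu$ is a rescaled copy of one of finitely many nonzero functions. For $Q\in\mathcal D_k$, put

$$m_Q(u,\delta):=\min\big\{s\ge0:|\{x\in Q^*:|u(x)|>s\}|\le\delta|Q|\big\},$$

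$$\omega_Q:=\inf_{v\in V_{k-1}}m_Q(f-v,\lambda),\qquad b_Q:=\max_{\nu\sim Q}|c_\nu|.$$

### A. Instance Optimality

In this subsection the transform is any robust one.

**Lemma 1:** If $Q\in\mathcal D_k$ and $v\in V_{k-1}$, then

$$b_Q+\|U_k-v\|_{L^\infty(Q)}+\|U_{k-1}-v\|_{L^\infty(Q)}\le C_0\,m_Q(f-v,\lambda).$$

In particular, $b_Q\le C_0\omega_Q$. Moreover, $U_k\to f$ almost everywhere.

*Proof:* Let $\Delta$ be the maximum of $\|w_R-v\|_{L^\infty(R)}$ over the cubes $R\subset Q^*$ of level $k$ or $k-1$. Let $i\in\{k-1,k\}$, $i\ge0$. We have $U_i-v=\sum_{\nu\in\Lambda_i}\ell_\nu(W_i-v)\phi_\nu$, and every $S_\nu$ of level $i$ that meets $Q^r$ is a union of cubes of level $i$ contained in $Q^*$. Hence $|U_i-v|\le C\Delta$ on $Q^r$. This is trivial for $i=-1$. Since $c_\nu=\ell_\nu(U_k-U_{k-1})$,

$$b_Q+\|U_k-v\|_{L^\infty(Q)}+\|U_{k-1}-v\|_{L^\infty(Q)}\le C\Delta. \tag{A.1}$$

Each of the cubes $R$ has $|R|\ge|Q|$ and $v|_R\in V(R)$. So (2.3) gives $\Delta\le Lm_Q(f-v,\lambda)$.

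Almost every $x$ is a point of approximate continuity of $f$, and at such a point $m_{Q_k(x)}(f-f(x),\lambda)\to0$. Taking $v$ to be the constant $f(x)$ proves the convergence. □

The next lemma compares the transform with an arbitrary $n$-term sum. On all but $O(n)$ cubes, the finer terms of the sum occupy so little space that they act as outliers.

**Lemma 2:** Let $g=\sum_{\nu\in\Gamma}a_\nu\phi_\nu$ with $\#\Gamma\le n$, and let $g_k\in V_{k-1}$ be the sum of its terms of level less than $k$. Put

$$h:=f-g,\qquad h_Q:=m_Q(h,\lambda/2),\qquad M:=\sup_Qh_Q\chi_Q,\qquad H:=|h|+C_0M.$$

There is a set $\mathcal B$ of at most $C_1n$ cubes such that the following hold.

a) If $Q\in\mathcal D_k\setminus\mathcal B$, then no $\nu\sim Q$ belongs to $\Gamma$, and $\omega_Q\le m_Q(f-g_k,\lambda)\le h_Q$.

b) If $J\ge-1$ and $Q_k(x)\notin\mathcal B$ for all $k>J$, then $|f(x)-U_J(x)|\le H(x)$.

c) $\|M\|_p\le C_1^{1/p}\|h\|_p$ for $0<p\le\infty$.

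d) For $p<\infty$ and $\delta>0$, at most $C_1(\|h\|_p/\delta)^p$ cubes satisfy $h_Q>\delta|Q|^{-1/p}$.

*Proof:* Let $F_k$ be the union of the sets $S_\nu$ with $\nu\in\Gamma$ of level at least $k$. Let $\mathcal B$ consist of the cubes $Q\in\mathcal D_k$, $k\ge0$, with $|Q^*\cap F_k|>\lambda|Q|/2$. Then

$$\#\mathcal B\le\frac{2D}\lambda\sum_k2^{kd}|F_k|\le\frac{2Dr^d}\lambda\sum_{(j,l)\in\Gamma}\ \sum_{k\le l}2^{(k-l)d}\le\frac{4Dr^d}\lambda\,n.$$

If $\nu\in\Gamma$ and $\nu\sim Q$, then $Q\subset F_k$, so $Q\in\mathcal B$. Since $f-g_k=h$ outside $F_k$, part a) follows.

In b), part a) gives $g(x)=g_{J+1}(x)$. Lemma 1 on $Q_{J+1}(x)$ gives $|U_J(x)-g_{J+1}(x)|\le C_0M(x)$.

If $h_Q>s$, then

$$|Q^*\cap\{|h|>s\}|>\lambda|Q|/2. \tag{A.2}$$

Thus the uncentered Hardy–Littlewood maximal function of $\chi_{\{|h|>s\}}$ exceeds $\lambda/(2D)$ on $\{M>s\}$. The weak type inequality gives $|\{M>s\}|\le C_1|\{|h|>s\}|$, which implies c).

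By (A.2), the number of cubes in d) is at most

$$\frac{2D}\lambda\sum_k2^{kd}\,|\{|h|>\delta2^{kd/p}\}|\le\frac{4D}\lambda\int_\Omega\Big(\frac{|h|}\delta\Big)^p.\qquad\square$$

*Proof of Theorem 1:* Fix $g$ as in Lemma 2. Suppose that $\tilde c_\nu\ne0$ and $\nu\sim Q\in\mathcal D_k\setminus\mathcal B$. Then $C_0h_Q\ge b_Q\ge|c_\nu|\ge\theta_k/C$. So, for a suitable constant $C'$, the set

$$\mathcal E:=\mathcal B\cup\{Q:h_Q>\epsilon|Q|^{-1/p}/C'\}$$

contains every cube related to an index with $\tilde c_\nu\ne0$. By Lemma 2 d),

$$r^{-d}\mathcal N\le\#\mathcal E\le C_1n+C_1(C'\|h\|_p/\epsilon)^p. \tag{A.3}$$

Taking the infimum over $g$ proves (2.4) for any even $\kappa\ge2r^dC_1$.

Let $v_k$ be the sum of the terms of $\tilde f$ of level at most $k$. Let $J=J(x)$ be the largest $k$ with $Q_k(x)\in\mathcal E$, or $-1$ if there is none. Then $\tilde f(x)=v_J(x)$, so Lemma 2 b) gives

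$$|f(x)-\tilde f(x)|\le H(x)+|U_J(x)-v_J(x)|. \tag{A.4}$$

Each cube of $\mathcal E$ contributes at most $\epsilon^p$ to $\int\theta_{J(x)}^p\,dx$. Hence

$$\|\theta_{J(\cdot)}\|_p\le\epsilon(\#\mathcal E)^{1/p}. \tag{A.5}$$

Since $|c_\nu-\tilde c_\nu|\le C\theta_k$ at level $k$,

$$|U_J-v_J|\le C\sum_{k\le J}\theta_k\le\frac{C\theta_J}{1-2^{-d/p}}\le C\max(p,1)\,\theta_J.$$

Combine this with (A.3)–(A.5) and Lemma 2 c), and take the infimum over $g$. The result is (2.5).

Finally, take $n=\lfloor\mathcal N/\kappa\rfloor$. By (2.4), $n\le\mathcal N/2\le(C\sigma_n(f)_p/\epsilon)^p$. Thus $\epsilon n^{1/p}\le C\sigma_n(f)_p$, and (2.6) follows from (2.5). □

### B. Coefficient Tails

In this subsection $w_Q$ is given by (3.1), and $t_Q:=\|w_Q-w_{\hat Q}\|_{L^\infty(Q)}$.

**Lemma 3:** a) Suppose that $v\in V(P)$ and that $F:=\{x\in P:|f-v|>s\}$ has measure at most $\lambda|P|$. Then there is a family $\mathcal U$ of disjoint subcubes of $P$, of total measure at most $|P|/2$, such that

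$$t_R\le2\max\big(L_0s,\|w_P-v\|_{L^\infty(P)}\big)$$

for every $R\subsetneq P$ that lies in no member of $\mathcal U$.

b) For all $P$ and all $\beta,t>0$,

$$\sum_{R\subset P,\ t_R\le t}t_R^\beta|R|\le C_\beta t^\beta|P|.$$

*Proof:* a) Let $\mathcal U$ consist of the maximal cubes $R\subset P$ with $|F\cap R|>2\lambda|R|$. Their total measure is at most $|F|/(2\lambda)\le|P|/2$. Suppose that $R$ lies in none of them. The robustness of $\{u_Q\}$ gives $\|u_{R'}-v\|_{L^\infty(R')}\le L_0s$ whenever $R\subset R'\subset P$. On $R$, each of $w_R$ and $w_{\hat R}$ agrees either with $w_P$ or with one of these $u_{R'}$. The bound follows.

b) Let $\mathcal S:=\{R:t/2<t_R\le t\}$. If $Q\in\mathcal S$, then $w_Q=u_Q$ and $2L_0e_Q<t_Q/2\le t/2$. Apply a) to $Q$ with $v=u_Q$ and $s=e_Q$. It shows that the members of $\mathcal S$ strictly inside $Q$ cover at most half of $Q$. Summing over generations gives $\sum_{R\in\mathcal S,\,R\subset P}|R|\le2|P|$. Now replace $t$ by $2^{-i}t$ and sum over $i\ge0$. □

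A single change in (3.1) can create coefficients at all finer levels along the boundary of the cube where it occurs. The next lemma controls these coefficients too.

**Lemma 4:** For all $P$ and all $\beta,t>0$,

$$\sum_{Q\subset P,\ \omega_Q<t}b_Q^\beta|Q|\le C_\beta t^\beta|P|. \tag{A.6}$$

*Proof:* Every term has $b_Q\le C_0t$, so we may assume that $\beta\le1$. Say that $Q\in\mathcal D_k$ *borders* $R\in\mathcal D_l$ if $l\le k$, $Q^*$ meets $R$, and either $l=k$ or $Q^*\not\subset R$. For $k>l$, such cubes $Q$ lie within $(3r+1)2^{-k}$ of $\partial R$. Their total measure at level $k$ is at most $C2^{l-k}|R|$. Therefore

$$\sum_{Q:\ Q\text{ borders }R}|Q|\le C|R|. \tag{A.7}$$

Fix $Q\in\mathcal D_k$, and write $W_k=\sum_{l\le k}\sum_{R\in\mathcal D_l}(w_R-w_{\hat R})\chi_R$. On $Q^*$, the terms with $l<k$ and $R\supset Q^*$ add up to the restriction of some $v\in V_{k-1}$. Every other term that is nonzero on $Q^*$ comes from a cube that $Q$ borders. The same holds for $W_{k-1}$, with the same $v$. So (A.1) gives

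$$b_Q\le C\sum_{R:\ Q\text{ borders }R}t_R. \tag{A.8}$$

By passing to the maximal cubes in the sum (A.6), we may assume that $\omega_P<t$. There is then a $v\in V(P)$ satisfying the hypothesis of Lemma 3 a) with $s=t$, and (2.3) gives $\|w_P-v\|_{L^\infty(P)}\le Lt$. Let $\mathcal U$ be the resulting family. Consider the cubes $Q$ in (A.6) that lie in no member of $\mathcal U$.

Those that border $P$ or a member of $\mathcal U$ contribute at most $Ct^\beta|P|$, by (A.7) and the bound $b_Q\le C_0t$.

Let $Q$ be one of the others, and suppose that it borders $R$. Since $Q$ does not border $P$, we have $Q\ne P$ and $Q^*\subset P$. It follows that $R\subsetneq P$. If $R$ lay in some $R'\in\mathcal U$, then $Q$ would border $R'$, because $Q\not\subset R'$. So Lemma 3 a) applies to $R$ and gives $t_R\le2Lt$. By (A.8), (A.7), and Lemma 3 b), these cubes $Q$ contribute at most

$$C\sum_{R\subset P,\ t_R\le2Lt}t_R^\beta|R|\le C_\beta t^\beta|P|.$$

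All remaining cubes in (A.6) lie in members of $\mathcal U$. The maximal ones are proper subcubes $P'$ of $P$ with $\omega_{P'}<t$ and total measure at most $|P|/2$. Repeat the argument in each $P'$. Every cube is accounted for after finitely many steps, and the bounds form a geometric series. □

**Lemma 5:** Let $\mathcal G\subset\mathcal D$, $M_{\mathcal G}:=\sup_{Q\in\mathcal G}\omega_Q\chi_Q$, and $a_Q:=(b_Q\omega_Q)^{1/2}$. For $0<p<\infty$,

$$\Big(\sum_{Q\in\mathcal G}b_Q^p|Q|\Big)^{1/p}+\Big\|\sum_{Q\in\mathcal G}a_Q\chi_Q\Big\|_p+\Big\|\sum_{Q\in\mathcal G}b_Q\chi_Q\Big\|_p\le C_p\|M_{\mathcal G}\|_p.$$

*Proof:* Cubes with $\omega_Q=0$ contribute nothing. For $i\in\mathbb Z$, let $\mathcal G_i:=\{Q\in\mathcal G:2^{i-1}\le\omega_Q<2^i\}$, and let $E_i$ be the union of these cubes. Since $M_{\mathcal G}\ge2^{i-1}$ on $E_i$, we have $\sum_i2^{ip}|E_i|\le C_p\|M_{\mathcal G}\|_p^p$. Lemma 4, applied to the maximal cubes of $\mathcal G_i$, gives

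$$\sum_{Q\in\mathcal G_i}b_Q^\beta|Q|\le C_\beta2^{i\beta}|E_i|.$$

The choice $\beta=p$ bounds the first term.

The choice $\beta=1/2$ shows that $\Phi_i:=\sum_{Q\in\mathcal G_i}a_Q\chi_Q$ has integral at most $C2^i|E_i|$. If $p\le1$, Hölder's inequality gives $\int\Phi_i^p\le C2^{ip}|E_i|$. Summing over $i$ bounds the second term.

For $p>1$, apply the case $p=1$ to the members of $\mathcal G$ inside a cube $P$. This gives

$$\sum_{Q\in\mathcal G,\ Q\subset P}a_Q|Q|\le C\int_PM_{\mathcal G}.$$

Let $0\le\psi\in L^{p'}$, let $\psi_Q$ be its mean on $Q$, and let $\psi^*$ be its dyadic maximal function. Using the maximal cubes $P$ with $\psi_P>s$, we find

$$\int\psi\sum_{Q\in\mathcal G}a_Q\chi_Q=\int_0^\infty\sum_{Q\in\mathcal G,\ \psi_Q>s}a_Q|Q|\,ds\le C\int M_{\mathcal G}\,\psi^*\le C_p\|M_{\mathcal G}\|_p\|\psi\|_{p'}.$$

Duality bounds the second term. The third is bounded because $b_Q\le C_0^{1/2}a_Q$. □

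*Proof of Theorem 2:* Fix $g$ as in Lemma 2, and let $\mathcal G:=\mathcal D\setminus\mathcal B$. By Lemma 2 a), $M_{\mathcal G}\le M$. All but at most $r^dC_1n$ indices are related to a cube of $\mathcal G$. For an integer $\kappa\ge r^dC_1$, Lemmas 5 and 2 c) therefore give

$$\tau_{\kappa n}^p\le C_p\sum_{Q\in\mathcal G}b_Q^p|Q|\le C_p\|f-g\|_p^p.$$

This proves (3.2).

For (3.3), apply Lemma 2 to $g=G_{2n}f$, with $\Gamma$ the set of retained indices. Then $\#\mathcal B\le2C_1n$ and $h=f-g\in L^p$. Since $U_k\to f$,

$$|h|\le\sum_{\nu\notin\Gamma}|c_\nu\phi_\nu|\le C\gamma_{2n+1}\sum_{Q\in\mathcal B}|Q|^{-1/p}\chi_Q+C\sum_{Q\notin\mathcal B}b_Q\chi_Q. \tag{A.9}$$

At each point, the sum over $\mathcal B$ is at most $C_p$ times its largest term. The first expression on the right thus has norm at most $C_p\gamma_{2n+1}n^{1/p}\le C_p\tau_n$.

Fix $\eta>0$. Split the cubes outside $\mathcal B$ into $\mathcal G'$, where $b_Q\le\eta^2\omega_Q$, and the rest, $\mathcal G''$. On $\mathcal G'$ we have $b_Q\le\eta a_Q$. Lemmas 5 and 2 give

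$$\Big\|\sum_{Q\in\mathcal G'}b_Q\chi_Q\Big\|_p\le C_p\eta\|M\|_p\le C_p\eta\|h\|_p.$$

On $\mathcal G''$ we have $\omega_Q\le\eta^{-2}b_Q$, and no index related to $Q$ belongs to $\Gamma$. Hence

$$\Big\|\sum_{Q\in\mathcal G''}b_Q\chi_Q\Big\|_p\le C_p\|M_{\mathcal G''}\|_p\le C_p\eta^{-2}\Big(\sum_{Q\notin\mathcal B}b_Q^p|Q|\Big)^{1/p}\le C_p\eta^{-2}\tau_{2n}.$$

So (A.9) yields $\|h\|_p\le C_p\eta\|h\|_p+C_p(1+\eta^{-2})\tau_n$, with $C_p$ independent of $\eta$. Since $\|h\|_p<\infty$, the choice $\eta=1/(2C_p)$ proves (3.3).

The first equivalence in (3.4) is the case $n=0$ of (3.2) and (3.3). For the second, note that $|f|\le\sum|c_\nu\phi_\nu|\le C_\phi\sum b_Q\chi_Q$, and apply Lemma 5 with $\mathcal G=\mathcal D$ and Lemma 2 with $g=0$. □

### C. Quantization with Feedback

*Proof of Theorem 3:* Take $A:=C_\phi+2C_0$. Fix $g$ as in Lemma 2. If $p=\infty$, consider only those $g$ with $(1+C_0)\|h\|_\infty\le\epsilon$, which exist by assumption when $n$ is large. In that case the terms with exponent $p$ in (A.10) and (A.14) are to be read as zero.

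*Step 1: The tree.* If $Q\in\mathcal D_k$ contains no cube of $\mathcal B$, then $|f-U_{k-1}|\le H$ on $Q$ by Lemma 2 b). Only finitely many cubes contain a cube of $\mathcal B$. Only finitely many satisfy $\|H\|_{L^p(Q)}>\epsilon$, and none do if $p=\infty$. So $\mathcal T$ is finite.

The leaves of $\mathcal T$ are disjoint, and each of them either contains a cube of $\mathcal B$ or satisfies $\|H\|_{L^p(Q)}>\epsilon$. Let $Z$ consist of one point from each leaf, and put $\mathcal E:=\mathcal B\cup\{Q:h_Q>\epsilon|Q|^{-1/p}\}$. Lemma 2 gives

$$\#Z+\#\mathcal E\le Cn+(C\|h\|_p/\epsilon)^p. \tag{A.10}$$

If $Q\in\mathcal D_k\setminus\mathcal T$, then its children are not in $\mathcal T$ either. Thus $\|U_k-U_{k-1}\|_{L^p(Q)}\le(1+2^d)\epsilon$, and (2.1) gives

$$|U_k-U_{k-1}|\le C\theta_k\quad\text{on }Q\in\mathcal D_k\setminus\mathcal T. \tag{A.11}$$

*Step 2: The residual.* Regions of the same level are disjoint. Define the *core* of a region to be the union of the sets $Q^{2r}$ over its cluster. The parents of the cubes of a cluster belong to one cluster, and $Q^{4r}\subset\hat Q^{2r}$. Consequently, a region $X$ of level $k\ge1$ lies in the core of a unique *parent region*, and so does every $S_\nu$ of level $k$ that meets $X$. The regions, labeled by their levels, form a forest.

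If $X$ is not refreshed, then $v_k=v_{k-1}$ and $|U_k-v_k|\le A\theta_k$ on $X$. If it is refreshed, we use

$$U_k-v_k=\sum_{\nu\in\Lambda_k}\big(\ell_\nu(U_k-v_{k-1})-\tilde c_\nu\big)\phi_\nu.$$

The coefficients with $S_\nu\subset X$ have size at most $\theta_k$, and every $S_\nu$ that meets the core is contained in $X$. Hence

$$|U_k-v_k|\le C_\phi\theta_k\quad\text{on the core of a refreshed region.} \tag{A.12}$$

In particular, $|U_k-v_k|\le A\theta_k$ on every core of level $k$.

Now suppose that $S_\nu$ meets $X$ but is not contained in it. Then $\tilde c_\nu=0$. Also, $S_\nu$ contains no cube of $\mathcal T\cap\mathcal D_k$, since it would otherwise lie in the region of that cube. By (A.11) and the bound on the core of the parent region, $|U_k-v_{k-1}|\le C\theta_k$ on $S_\nu$. For $k=0$, (A.11) alone suffices. Writing $O_k$ for the union of the regions of level $k$, we conclude that

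$$|U_k-v_k|\le C\theta_k\quad\text{on }O_k. \tag{A.13}$$

*Step 3: The number of refreshed regions.* At most $\#Z$ regions have no child, so at most $\#Z$ have two or more children. Remove the latter from the forest. Remove also every region that contains a cube of $\mathcal E$ of its own level. What remains is a union of chains. The last member of each chain is childless or is the parent of a removed region, so there are at most $2\#Z+\#\mathcal E$ chains.

We claim that a chain contains at most one refreshed region. Suppose that $Y\supset X$ are successive refreshed regions on a chain, of levels $l<k$. On $X$ we have $v_{k-1}=v_l$. For $x\in X$ and $l\le i\le k$, the cube $Q_i(x)$ is not in $\mathcal E$. Lemmas 1 and 2 a) give $g_l(x)=g_k(x)$ and $|U_i(x)-g_i(x)|\le C_0\theta_i$. As $X$ lies in the core of $Y$, (A.12) yields

$$|U_k-v_{k-1}|\le|U_k-g_k|+|g_l-U_l|+|U_l-v_l|\le A\theta_k\quad\text{on }X.$$

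So $X$ is not refreshed, a contradiction. At most $3\#Z+2\#\mathcal E$ regions are therefore refreshed.

*Step 4: The number of coefficients.* Refreshing a region creates at most $Dr^d$ coefficients per cube of its cluster. By Step 3, clusters with at most $3^d$ cubes account for at most $C(\#Z+\#\mathcal E)$ coefficients. We show that all larger clusters together contain at most $C\#Z$ cubes.

Order $Z$ by the farthest point rule [10]. Thus $z_1$ is arbitrary, $\rho_1:=\infty$, and $z_j$ is a point of $Z$ at the greatest distance $\rho_j$ from $\{z_1,\dots,z_{j-1}\}$. The $\rho_j$ are nonincreasing. For every $\delta>0$, each point of $Z$ is within $\delta/3$ of some $z_j$ with $\rho_j>\delta/3$.

Let $Q$ have side $\delta$ and belong to a cluster with more than $3^d$ cubes. By connectedness, the cluster contains a cube $R\subset Q^{6r+1}\setminus Q^1$. Choose $z\in Z\cap Q$ and $z'\in Z\cap R$. Then $\delta\le|z-z'|\le(6r+2)\delta$. Approximating $z$ and $z'$ as above gives two distinct points $z_i,z_j$, labeled so that $i<j$. They satisfy

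$$\delta/3<\rho_j\le|z_i-z_j|\le(6r+3)\delta,\qquad\operatorname{dist}(z_j,Q)\le(6r+3)\delta.$$

For a given $j$, only boundedly many dyadic cubes $Q$ meet these conditions. This proves the assertion. By (A.10), for a suitable even $\kappa$,

$$\mathcal N\le\frac\kappa2\,n+(C\|h\|_p/\epsilon)^p. \tag{A.14}$$

*Step 5: The error.* Put $O_{-1}:=\Omega$. The cubes $R\in\mathcal D_k$ with $R\subset O_{k-1}\setminus O_k$, $k\ge0$, partition $\Omega$. Such a cube is not in $\mathcal T$, and $\tilde f=v_{k-1}$ on it. By (A.13),

$$\|f-\tilde f\|_{L^p(R)}\le\|f-U_{k-1}\|_{L^p(R)}+\|U_{k-1}-v_{k-1}\|_{L^p(R)}\le C\epsilon.$$

For $p=\infty$, this is the required error bound.

For $p<\infty$, the cubes $R$ that contain a cube of $\mathcal B$ contribute at most $C\epsilon n^{1/p}$ to the norm. On the other cubes, use (A.4) and (A.5), with $J(x)$ now defined by the set

$$\mathcal E':=\mathcal B\cup\{Q:\nu\sim Q\text{ for some }\nu\text{ with }\tilde c_\nu\ne0\}.$$

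If $x$ lies in such a cube $R$ of level $k$, then $J(x)\le k-1$. So $x\in O_{J(x)}$, and (A.13) gives $|f-\tilde f|\le H+C\theta_J$ at $x$. Since $\#\mathcal E'\le C(n+\mathcal N)$, (A.14) yields

$$\|f-\tilde f\|_p\le C\big(\|h\|_p+\epsilon(n+\mathcal N)^{1/p}\big)\le C\big(\|h\|_p+\epsilon n^{1/p}\big).$$

Taking the infimum over $g$ proves the stated bounds on the error and on $\mathcal N$. For $p<\infty$, (3.5) follows as in Theorem 1. For $p=\infty$ and $\mathcal N\ge1$, take $n=\lfloor\mathcal N/\kappa\rfloor$. Then $\mathcal N>\kappa n/2$, so $\epsilon\le(1+C_0)\sigma_n(f)_\infty$, which gives (3.5). The case $\mathcal N=0$ is trivial. □

### D. The Lower Bounds

*Proof of Theorem 4:* Suppose that (2.7) holds; we may take $\kappa$ to be an integer. The case $m=1$ gives $\|c_\nu(f)\phi_\nu\|_p\le\|G_1f\|_p\le C'\|f\|_p$, so every $c_\nu$ is continuous. If $f$ is one of the functions $\phi_\mu$, then $G_\kappa f=G_{\kappa+1}f=f$. Thus $\phi_\mu$ has at least one and at most $\kappa$ nonzero coefficients. For $p<1$ this is already impossible, since $L^p$ has no nonzero continuous linear functional.

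For $p\ge1$, write $c_\nu(f)=\int f\psi_\nu$ with $\psi_\nu\in L^{p'}$. Let $x$ be an interior point of $\Omega$ that is a Lebesgue point of every $\psi_\nu$, and put $\mu_k:=(\lfloor2^kx\rfloor,k)$. Since $\int\phi=1$,

$$2^{kd}c_\nu(\phi_{\mu_k})\to\psi_\nu(x).$$

Hence at most $\kappa$ of the numbers $\psi_\nu(x)$ are nonzero. There are only countably many finite sets of indices. So there are a finite set $\Gamma$ and a set $E$ of positive measure on which $\psi_\nu=0$ for all $\nu\notin\Gamma$.

If $f$ vanishes outside $E$, then every $G_mf$ lies in the span of $\{\phi_\nu\}_{\nu\in\Gamma}$. Also $\sigma_n(f)_p\to0$, because $\sum_ju(j2^{-k})\phi(2^k\cdot-j)\to u$ in $L^p$ for every continuous compactly supported $u$. By (2.7), $G_mf\to f$. Thus $L^p(E)$ is finite dimensional, which is false. □

*Proof of Theorem 5:* Let $a$ be a positive integer with $16ad\kappa\le p$. It suffices to show that $C_*\ge a/(32\kappa)$. Put $T:=4\kappa$, $n:=4a$, $I_l:=[0,2^{-l})^d$, and

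$$f:=\sum_{i=0}^{n-1}(-1)^i\chi_{I_{iT}}.$$

Then $\|f\|_p\le1$, $\sigma_n(f)_p=0$, and $|I_l|^{1/p}\ge1/2$ for $l\le nT$.

The expansion of $f$ has fewer than $\kappa n$ nonzero coefficients. Otherwise, for small $\epsilon$, every output would have $\mathcal N\ge\kappa n$ and would equal $f$. That is impossible, since one retained coefficient may be perturbed.

Group the shells $I_l\setminus I_{l+1}$ into blocks $iT\le l<(i+1)T$, $0\le i<n$. The function $f$ is $1$ on the even blocks and $0$ on the odd blocks. Every dyadic cube other than the $I_l$ lies in one shell. Call a shell *empty* if it contains no cube with a nonzero coefficient. On an empty shell with index $l$, we have $f=\sum_{j\le l}c_{I_j}$.

Fewer than $\kappa n/T=a$ blocks lack an empty shell. So at least $a$ of the $2a$ pairs of blocks $(2i,2i+1)$ have an empty shell in both blocks. In each such pair, the partial sums $\sum_{j\le l}c_{I_j}$ change by one in fewer than $2T$ steps. We obtain $a$ distinct indices $j<nT$ with $|c_{I_j}|\ge1/(2T)$.

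Take $\epsilon:=1/(4T)$. The corresponding $a$ terms have norm at least $\epsilon$. Algorithm 1 may therefore increase all of their coefficients by $\epsilon$, or decrease all of them by $\epsilon$, with the other choices unchanged. The two outputs differ by $2a\epsilon$ on $I_{nT}$, so one of them has error at least $a\epsilon/2=a/(32\kappa)$. Since $\sigma_m(f)_p\le1$ for every $m$, the theorem follows. □
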